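# Optimal rates for testing a quantum cause-effect relation of unknown form

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test of a causal hypothesis should work without knowledge of the function that links cause to effect. Chiribella and Ebler showed that an unknown unitary link between $d$-dimensional systems can be distinguished from maximally mixed noise at rate $2\log d$, and that a parallel strategy is optimal. Here we determine the rate when the alternative is any channel, or any compact convex set of channels, between the same systems. For sequential strategies the optimal rate is $-\log f$, where $f$ is the largest worst-case fidelity between a unitary channel and an alternative. If the alternative outputs a known full-rank state $\sigma$, the rate is $\log\operatorname{Tr}\sigma^{-1}$, and neither knowledge of the unitary nor indefinite causal order increases it. Parallel strategies miss this rate unless $\sigma$ is maximally mixed, by a factor that can approach $d$. Under such noise, the best quantum rate is at most twice the best classical rate, with equality only in the maximally mixed case.

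## Introduction

An experimenter who asks whether $A$ causes $B$ usually does not know how $B$ would depend on $A$. Chiribella and Ebler [1] studied the quantum version of this question, in which the dependence is an unknown unitary gate. They took unaffected variables to be maximally mixed, and found that the error after $N$ calls decays as $d^{-2N}$ up to polynomial factors, compared with $d^{-N}$ classically. Their probe is a superposition of singlet states, on which the unknown gate acts trivially.

This solution relies on the symmetry of the noise. Against other alternatives, the best probe depends on the unknown gate. A classical experimenter can learn an unknown permutation exactly in $d$ calls and then choose the best input. A unitary gate cannot be learned exactly, and even rare estimation failures matter when the target error is exponentially small. One might therefore expect ignorance of the gate to lower the rate.

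Earlier results do not settle the question. For a known channel tested against a constant one, the Stein exponent is known and needs no adaptivity [2]. For other pairs of known channels, adaptivity can improve the symmetric error exponent [3]. For composite hypotheses, Ref. [4] gives a regularised formula for the parallel Stein exponent, an upper bound on the adaptive one, and a classical example where they differ. Ref. [5] studies parallel tests against mixed-unitary channels.

Here we find the exact sequential rate for testing an unknown unitary against an arbitrary compact convex set of channels. We then solve the problem of identifying the effect of a variable when the other candidates are in arbitrary known full-rank states. The optimal strategy combines an exact catalytic circuit with a superposition of the times at which its calls are made.

## Results

*Setting.* All variables have a fixed dimension $d\ge2$, and the same black box is called $N$ times. A parallel strategy applies all calls to one state, possibly entangled with a reference system. A sequential strategy may perform arbitrary operations between calls. We write $p_{\rm err}(N)$ for the smallest worst-case error probability in a class of strategies. The rate of the class is $R=-\lim_N N^{-1}\log p_{\rm err}(N)$, with logarithms in base 2.

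*The optimal sequential rate.* Suppose the box is either an unknown unitary channel, so that $B$ is a causal intermediary of $A$ in the sense of [1], or an element of a given set $\mathsf S$. For a channel $\mathcal N$ with Kraus operators $K_i$, define

$$F(U,\mathcal N)=\min_\rho\sum_i|\operatorname{Tr}\rho\,U^\dagger K_i|^2,\qquad f=\max_{U}\max_{\mathcal N\in\mathsf S}F(U,\mathcal N).$$

The minimum is over density matrices. Thus $F$ is the smallest fidelity between the two outputs when a reference system is allowed.

**Theorem 1.** *Let $\mathsf S$ be a nonempty compact convex set of channels with $d$-dimensional input and output. Sequential strategies satisfy $p_{\rm err}(N)\ge f^N/2$ for every $N$, and their rate is*

$$R=-\log f,$$

*with $R=\infty$ if $f=0$. This rate is attained by tests that never reject a unitary channel.*

Some examples follow.

- For the set of all constant channels, $f=1/d^2$, which recovers the rate of [1].
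- For the set of all entanglement-breaking channels, $f=1/d$.
- For the channel that depolarises with probability $p$, $f=1-p+p/d^2$.

*Biased noise.* Ref. [1] considers two tasks that we now pose for general noise. In *link detection*, $B$ is either a unitary image of $A$ or is in a known state $\sigma$. In *effect identification*, exactly one of $k\ge2$ outputs is a unitary image of $A$, and every other output $B_i$ is independently in a known state $\sigma_i$. In the classical versions, unitaries are replaced by permutations, and states by their eigenvalue distributions.

**Theorem 2.** *Assume that all noise states have full rank. For each class below, the rate of link detection is $r(\sigma)$. The rate of effect identification is the second smallest of $r(\sigma_1),\dots,r(\sigma_k)$, counted with multiplicity.*

| Class of strategies | $r(\sigma)$ |
|---|---|
| Classical parallel | $-\frac1d\log\det\sigma$ |
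| Classical sequential | $-\log\lambda_{\min}(\sigma)$ |
| Quantum parallel | $\log d-\frac1d\log\det\sigma$ |
| Quantum sequential | $\log\operatorname{Tr}\sigma^{-1}$ |
| Indefinite causal order, even with the unitary known | $\log\operatorname{Tr}\sigma^{-1}$ |

The quantum parallel and sequential rates involve, respectively, the geometric and arithmetic means of the eigenvalues of $\sigma^{-1}$. They agree only for $\sigma=I/d$. Their ratio is less than $d$, because $\operatorname{Tr}\sigma^{-1}<d^d/\det\sigma$. It tends to $d$ when one eigenvalue tends to zero and the others stay bounded away from zero.

The table also limits the quantum speedup. Since

$$\lambda_{\min}^{-1}<\operatorname{Tr}\sigma^{-1}\le d\,\lambda_{\min}^{-1}\le\lambda_{\min}^{-2},$$

sequential quantum strategies always beat classical ones, by a factor of at most two in the rate. For link detection, the factor two found in [1] occurs only at $\sigma=I/d$.

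Parallel quantum strategies can lose the advantage altogether. For qubit noise with eigenvalues $0.9$ and $0.1$, the first four rates are $1.74$, $3.32$, $2.74$ and $3.47$. In these comparisons the classical experimenter faces only permutations, while the quantum one faces all unitaries.

*Superposition of timetables.* A *circuit* with $n$ calls consists of a pure initial state and $n$ slots, each followed by an isometry. Inserting matrices in the slots gives a vector $\psi(M_1,\dots,M_n)$, linear in each argument. We write $\psi(M)$ when all arguments equal $M$. Let

$$\mathsf K=\{K:\ \mathcal N-K(\cdot)K^\dagger\text{ is completely positive for some }\mathcal N\in\mathsf S\}.$$

Our first ingredient turns a circuit that is small on $\mathsf K$ into a test.

**Proposition 1.** *Let $\psi$ be a circuit with $n$ calls, let $\beta=\max_{K\in\mathsf K}\|\psi(K)\|$, and let $\eta>0$. There is a constant $a$ such that, for every $m$, some sequential test with $nm$ calls accepts every unitary with certainty and accepts every $\mathcal N\in\mathsf S$ with probability at most*

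$$(m+1)^a(\beta+\eta)^{2m}.$$

*If $\psi$ is parallel, the test can be parallel and independent of $\mathsf S$, with $\eta=0$.*

The test runs $m$ copies of the circuit, while a control register decides which copy uses which call. A unitary box leaves this register undisturbed, and the test checks that it has done so. The calls themselves occur in a fixed order.

This extends the superposition of equivalent configurations in [1] from space to time. The proof uses the random time scales of Drucker [6] and the postselection technique [7].

*Exact catalysis.* Let $s_-(M)$ and $s_+(M)$ be the smallest and largest singular values of $M$. Call a function $g$ *admissible* if, for some $c>0$ and all $M$,

$$s_-^2+c\,(s_+^2-s_-^2)\le g(M)\le s_+^2-c\,(s_+^2-s_-^2).\tag{1}$$

Write $|M\rangle\!\rangle=\sum_i M|i\rangle\otimes|i\rangle$ and $\Phi(M)=|M\rangle\!\rangle/\sqrt d$.

**Proposition 2.** *Let $\chi(M)$ be a vector of homogeneous polynomials of degree $n$ in the entries of $M$, with $\|\chi\|^{2/n}$ admissible. For some integer $b$, one can use $n$ calls and fixed isometries to perform*

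$$\Phi(M)^{\otimes b}\longmapsto\Phi(M)^{\otimes b}\otimes\chi(M)\qquad\text{for every }M.$$

Condition (1) with $c=0$ is necessary, since each call multiplies the norm by a factor between $s_-$ and $s_+$.

Reusable catalysts appear in unitary inversion and transposition [8, 9] and in the adversary method [10]. Our proof combines the Gram-matrix description of query algorithms [11] with a positivity theorem of Catlin and D'Angelo [12].

Prepare the catalyst with $b$ calls and use it $l$ times. The resulting circuit has $b+ln$ calls and satisfies $\|\psi(K)\|\le\|\chi(K)\|^l$ for every contraction $K$. Applying Proposition 1 and letting $\eta\to0$, then $l\to\infty$, gives

$$\liminf_N\frac{-\log p_{\rm err}(N)}N\ \ge\ -\log\max_{K\in\mathsf K}\|\chi(K)\|^{2/n}.\tag{2}$$

For link detection, $\mathsf K=\{K:\operatorname{Tr}K^\dagger\sigma^{-1}K\le1\}$. Take

$$\chi(M)=|\sqrt q\,M\rangle\!\rangle,\qquad q=\sigma^{-1}/\operatorname{Tr}\sigma^{-1}.\tag{3}$$

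Then $\|\chi\|^2=\operatorname{Tr}qMM^\dagger$ is admissible, and (2) gives the rate $\log\operatorname{Tr}\sigma^{-1}$. Each call now leaves the *output* of the unknown gate in the state $q$, which favours the directions in which the noise is rare.

For general alternatives we need the following result, proved in Appendix B.

**Proposition 3.** *For every $f'>f$ there is a vector $\chi$ of homogeneous polynomials of some degree $n$ such that $\|\chi\|^{2/n}$ is admissible and is at most $f'$ on $\mathsf K$.*

Together with (2), this proves achievability in Theorem 1. The lower bound is proved in Methods. Theorem 2 is proved in Appendix A and does not use Proposition 3.

## Discussion

The optimality of parallel probing in [1] is specific to maximally mixed noise. For every other known full-rank noise state, sequential probing reduces the error exponentially. The other conclusion of [1] survives for all such states: indefinite causal order does not improve on the sequential rate.

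Our results are asymptotic at fixed $d$, and we give no useful bound on the size of the catalyst. The lower bound in Theorem 1 concerns sequential strategies, so indefinite order might help against alternatives other than constant channels. We have also assumed that the link, when present, is exactly unitary. Noise on the link itself is not covered.

## Methods

*Kraus operators and the lower bound.* The elements of $\mathsf K$ belonging to a given channel are the combinations $\sum_ic_iK_i$ with $\|c\|\le1$. Hence $\mathsf K$ is a compact set of contractions, invariant under phases. It is convex because $\mathsf S$ is convex and $K\mapsto|K\rangle\!\rangle\langle\!\langle K|$ is convex in the operator order.

**Lemma 1.** *We have $f=\max_{K\in\mathsf K}s_-(K)^2$. For every $U$ there is a state $\rho$ with $|\operatorname{Tr}\rho U^\dagger K|^2\le f$ for all $K\in\mathsf K$.*

*Proof.* Phase invariance and the minimax theorem give

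$$\min_\rho\max_{K\in\mathsf K}|\operatorname{Tr}\rho U^\dagger K|=\max_{K\in\mathsf K}\lambda_{\min}\Big(\frac{U^\dagger K+K^\dagger U}2\Big).$$

The eigenvalue on the right is at most $s_-(K)$, with equality when $U$ is the polar factor of $K$. Applying this to each single channel gives the first claim. Applying it to $\mathsf S$ gives the second. ∎

Now purify a sequential test with worst-case error $\epsilon$, obtaining a circuit $\psi$ and an accepting projector $\Pi$. Let $K\in\mathsf K$. By the definition of $\mathsf K$, we have $\|\Pi\psi(K)\|^2\le\epsilon$.

Write $K=V\operatorname{diag}(z)V'$ with $V,V'$ unitary and $|z_i|\le1$. The vector $(I-\Pi)\psi(V\operatorname{diag}(z)V')$ is polynomial in $z$. Its squared norm is at most $\epsilon$ when all $|z_i|=1$, because the argument is then unitary. The maximum principle gives $\|(I-\Pi)\psi(K)\|^2\le\epsilon$. Therefore

$$2\epsilon\ge\|\psi(K)\|^2\ge s_-(K)^{2N},$$

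and Lemma 1 yields $\epsilon\ge f^N/2$.

*Proof of Proposition 1.* We first treat a sequential circuit with $n\ge2$.

**Step 1: one random schedule.** Identify $J=n^L$ consecutive rounds with the leaves of an $n$-ary tree of depth $L$. Choose a depth uniformly from $\{0,\dots,L-1\}$, and a uniform node $v$ at that depth. Independently for each $i$, choose a uniform leaf $t_i$ below the $i$-th child $v_i$ of $v$. Then $t_1<\dots<t_n$.

Given $M_1,\dots,M_J\in\mathsf K$, let $\bar M_v\in\mathsf K$ be their average over the leaves below $v$. By multilinearity,

$$\bar\psi(M_1,\dots,M_J):=\mathbb E\,\psi(M_{t_1},\dots,M_{t_n})=\mathbb E_v\,\psi(\bar M_{v_1},\dots,\bar M_{v_n}).$$

Along a random path from the root, these averages form a martingale with squared Hilbert–Schmidt norm at most $d$. Orthogonality of its $L$ increments gives $\mathbb E_{v,i}\|\bar M_{v_i}-\bar M_v\|_2^2\le d/L$. Replacing the arguments by $\bar M_v$ one at a time, we obtain

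$$\|\bar\psi(M_1,\dots,M_J)\|\le\beta+n\sqrt{d/L}\le\beta+\eta\tag{4}$$

for a suitable fixed $L$.

**Step 2: the test.** Draw $m$ independent schedules, and let $m_t\le m$ be the number that use round $t$. Condition on a most likely value of $(m_1,\dots,m_J)$. This event has probability $p_*\ge(m+1)^{-J}$. In each round, assign the $m_t$ active copies to $m_t$ calls by a uniformly random bijection. Call the complete assignment a timetable $x$, and let $P$ be its law.

Prepare a control register in the state $\sum_x\sqrt{P(x)}|x\rangle$. In round $t$, make $m_t$ calls. Use gates controlled on $x$ to route the active copies through these calls and apply their next isometries. At the end, accept if the control register is found in its initial state.

With a unitary box, every timetable produces $\psi(U)^{\otimes m}$, so the test accepts with certainty.

**Step 3: the error.** If matrices $X_1,\dots,X_{nm}$ are inserted in the calls, the accepted vector is

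$$\mathcal A(X_1,\dots,X_{nm})=\mathbb E_x\bigotimes_{j=1}^m\psi(X_{x(j,1)},\dots,X_{x(j,n)}),$$

where $x(j,i)$ is the call assigned to step $i$ of copy $j$. This map is multilinear, and symmetric within each round.

The acceptance probability of $\mathcal N$ is the sum of $\|\mathcal A\|^2$ over all strings of its $\kappa\le d^2$ Kraus operators. The projector on the symmetric subspace of $(\mathbb C^\kappa)^{\otimes m_t}$ equals its rank times the average of $|c\rangle\langle c|^{\otimes m_t}$ over unit vectors $c$. That rank is at most $(m+1)^{d^2}$. The acceptance probability is therefore at most $(m+1)^{Jd^2}\max\|\mathcal A\|^2$, where the maximum is over insertions of a single $M_t\in\mathsf K$ in all calls of each round $t$.

For such an insertion, $p_*\mathcal A$ is the coefficient of $\prod_tz_t^{m_t}$ in $\bar\psi(z_1M_1,\dots,z_JM_J)^{\otimes m}$. Integrating over $|z_t|=1$ and using (4) gives $\|\mathcal A\|\le(m+1)^J(\beta+\eta)^m$, as required.

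For a parallel circuit, use one round and a uniformly random assignment of all $nm$ calls. Then $\mathcal A(M,\dots,M)=\psi(M)^{\otimes m}$, and the symmetric-subspace argument gives the bound $(nm+1)^{d^2}\beta^{2m}$. ∎

*Proof of Proposition 2.* Put $E(M)=\operatorname{Tr}M^\dagger M/d$ and $\Sigma=\{M:E(M)=1\}$. A *polynomial on $\Sigma$* will mean a polynomial in $M$ and $M^\dagger$ that is invariant under $M\mapsto e^{i\theta}M$. Multiplying its terms by powers of $E$ makes it bihomogeneous of any sufficiently large degree, without changing its values on $\Sigma$.

We use the following theorem [12]. *If a Hermitian matrix $G(M)$ of bihomogeneous polynomials of one degree is positive definite for all $M\ne0$, then for all large $l$ we have $E^lG=\Theta\Theta^\dagger$, where $\Theta$ is a rectangular matrix of homogeneous polynomials in $M$ alone.*

**Lemma 2.** *Let $h,h'$ be positive polynomials on $\Sigma$ such that $h'/h$ satisfies (1) there. Then there is a positive definite matrix polynomial $G$ on $\Sigma$ with*

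$$\operatorname{Tr}G=h,\qquad\operatorname{Tr}GM^\dagger M=h'.\tag{5}$$

*Proof.* Let $Z=M^\dagger M-I$, which is traceless on $\Sigma$. Write $h'-h=Q(M,M^\dagger)$, with $Q$ bihomogeneous of degree $s$. By (1), this difference vanishes on unitaries. The unitary group is Zariski dense, so $Q(M,\operatorname{adj}M)$ vanishes identically. Hence

$$(\det M)^s\,Q(M,M^\dagger)=Q\big(M,(I+Z)\operatorname{adj}M\big)$$

lies in the ideal generated by the entries of $Z$. Modulo this ideal, $|\det M|^2=\det(I+Z)$ equals $1$. It follows that $h'-h=\operatorname{Tr}XZ$ for a matrix polynomial $X$. We may take $X$ Hermitian, traceless and phase invariant.

For every traceless Hermitian $Y$, the matrix

$$G=\frac hd\,I+X+Y\operatorname{Tr}Z^2-Z\operatorname{Tr}YZ$$

satisfies (5). We claim that at each point some $Y$ makes it positive definite.

Where $Z\ne0$, varying $Y$ gives every Hermitian solution of (5). One of these is positive definite, because $h'/h$ lies strictly between the extreme eigenvalues of $M^\dagger M$.

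Where $Z=0$, the matrix $M=U$ is unitary, and we take $Y=0$. For a unit vector $v$ and $t>0$, apply (1) and (5) at the point of $\Sigma$ proportional to $U(I+t|v\rangle\langle v|)^{1/2}$. This gives $\langle v|G|v\rangle\ge ch$. Letting $t\to0$ shows that $G(U)>0$.

Positivity is an open condition and is convex in $Y$. A partition of unity therefore gives a continuous $Y$ that works on all of $\Sigma$. Approximate it uniformly by a polynomial and average over phases. ∎

Let $h=\|\chi\|^2$ on $\Sigma$. This function is positive and equals $1$ on unitaries. Choose real polynomials $p_j$ with $p_j(1)=1$ that are $C^1$-close to $x^{j/n}$ on the range of $h$, taking $p_0=1$ and $p_n=x$. Put $h_j=p_j(h)$. Then

$$|h_{j+1}/h_j-h^{1/n}|\le\varepsilon|h-1|\le C\varepsilon\,(s_+^2-s_-^2),$$

with $\varepsilon$ as small as we wish. So every ratio $h_{j+1}/h_j$ is admissible.

Apply Lemma 2 to each pair $(h_j,h_{j+1})$, and homogenise the resulting matrix to degree $b+j$. For large $b$ it factors as $\Theta_j\Theta_j^\dagger$. By (5), for all $M$ and $0\le j<n-1$,

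$$\|\Theta_0\|_2=\|\Phi^{\otimes b}\|,\qquad\|M\Theta_j\|_2=\|\Theta_{j+1}\|_2,\qquad\|M\Theta_{n-1}\|_2=\|\Phi^{\otimes b}\otimes\chi\|.$$

Two holomorphic polynomial vectors with equal norms everywhere have equal Gram matrices, by polarisation. They are therefore related by a fixed isometry. Alternating these isometries with the calls $|\Theta_j\rangle\!\rangle\mapsto|M\Theta_j\rangle\!\rangle$ gives the required transformation. ∎

## Appendix A: Proof of Theorem 2

### 1. Achievability

Each class has a link test that never rejects a true link and has rate $r(\sigma)$.

- **Classical parallel.** Use all inputs equally often, and accept if the data fit a permutation. Noise passes with probability at most $d!\,(\det\sigma)^{\lfloor N/d\rfloor}$.
- **Classical sequential.** Try all inputs once, then repeat the one that gave the rarest output. Reject if the data do not fit a permutation. Noise passes with probability at most $\lambda_{\min}(\sigma)^{N-d}$.
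- **Quantum parallel.** Apply Proposition 1 to the $d$-particle singlet, which is essentially the strategy of [1]. Here $\|\psi(K)\|=|\det K|$. Writing $K=\sqrt\sigma\,C$ with $\|C\|_2\le1$ gives $|\det K|^{2/d}\le(\det\sigma)^{1/d}/d$.
- **Quantum sequential.** Use (2) and (3).

For effect identification, order the candidates so that the last has the smallest $r(\sigma_i)$, and let $R$ be the second smallest value. Given $\varepsilon>0$, choose $n$ so that every candidate but the last has an $n$-call link test that noise passes with probability at most $\alpha=2^{-n(R-\varepsilon)}$.

Repeat the test on the first candidate until it fails, then move to the second, and so on. Stop after $l=\lfloor N/n\rfloor$ tests or on reaching the last candidate, and name the current candidate.

The true effect is never rejected. An error therefore requires $l$ tests on false candidates, with fewer than $k$ rejections. This has probability at most $(l+1)^k\alpha^{l-k}$, so the rate $R$ is achievable. In the parallel classes the inputs do not depend on the candidate, so all calls can be made first.

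### 2. Lower bounds

It suffices to treat effect identification with two candidates, since further outputs in known states can be simulated. Let $B$ have noise state $\tau$, and let $C$ have noise state $\sigma$. We show that the rate is at most $R=\max\{r(\sigma),r(\tau)\}$. Taking $\tau=\sigma$ also bounds link detection, because a link test on $B$ identifies the effect. Let $\epsilon$ be the worst-case error.

*Indefinite order.* A strategy is a pair $T_1,T_2\ge0$ such that $T=T_1+T_2$ has trace $1$ against every product of $N$ Choi operators of channels. Local rotations preserve $r$, so we may take both unitaries to be the identity. Define maps into $ABC$ by

$$\ell_1|t\rangle=\sum_s|s,s,t\rangle,\qquad\ell_2|t\rangle=\sum_s|s,t,s\rangle.$$

The two hypotheses have Choi operators $\ell_1\sigma\ell_1^\dagger$ and $\ell_2\tau\ell_2^\dagger$.

Since $\operatorname{Tr}_{BC}\ell_1\ell_2^\dagger=I$, the operator $\ell_1\ell_2^\dagger$ is a complex affine combination of Choi operators of channels. Hence $\operatorname{Tr}T(\ell_1\ell_2^\dagger)^{\otimes N}=1$. Cauchy–Schwarz gives

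$$|\operatorname{Tr}T_2(\ell_1\ell_2^\dagger)^{\otimes N}|^2\le\operatorname{Tr}T_2(\ell_1\sigma\ell_1^\dagger)^{\otimes N}\cdot\operatorname{Tr}T(\ell_2\sigma^{-1}\ell_2^\dagger)^{\otimes N}\le\epsilon\,(\operatorname{Tr}\sigma^{-1})^N.$$

The same bound holds for $T_1$ with $\tau$ in place of $\sigma$. Therefore

$$\epsilon\ge\big[(\operatorname{Tr}\sigma^{-1})^{N/2}+(\operatorname{Tr}\tau^{-1})^{N/2}\big]^{-2}.\tag{6}$$

This also covers sequential strategies.

*Quantum parallel.* Average over the unknown unitaries. In the Schur–Weyl decomposition, the probe becomes $\rho=\bigoplus_\lambda(I/d_\lambda)\otimes\rho_\lambda$. Here $\rho_\lambda$ acts on the multiplicity space and the reference, and $d_\lambda\le D:=(N+1)^{d^2}$.

In representation $\lambda$, the operator $\sigma^{\otimes N}$ has an eigenvector with eigenvalue at least $(\det\sigma)^{N/d}$. To see this, take the highest-weight vector with the eigenvalues of $\sigma$ in decreasing order. Let $\Lambda_\sigma$ be the channel that measures $\lambda$ and resets the representation register to this vector. Then

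$$\Lambda_\sigma(\rho)\le D\rho,\qquad\Lambda_\sigma(I/d^N)\le D\,d^{-N}(\det\sigma)^{-N/d}\,\sigma^{\otimes N}.$$

Use the probe $\rho$ against maximally mixed noise, and apply $\Lambda_\tau\otimes\Lambda_\sigma$ before the original measurement. With identity unitaries, the error is at most $D^2d^{-2N}2^{NR}\epsilon$. By (6) it is at least $d^{-2N}/4$. Hence $\epsilon\ge2^{-NR}/(4D^2)$.

*Classical sequential.* Take both permutations to be the identity, and consider the transcripts in which both outputs always copy the input. Under either hypothesis, each has probability at least $2^{-NR}$ times its probability for a box that always copies. Thus $2\epsilon\ge2^{-NR}$.

*Classical parallel.* Fix an input string $a$. Taking a geometric mean over permutations shows that some $\pi$ gives $\pi(a)$ probability at least $(\det\tau)^{N/d}$ under $\tau^{\otimes N}$. Choose $\pi'$ in the same way for $\sigma$. The output $(\pi(a),\pi'(a))$ has probability at least $2^{-NR}$ under one instance of each hypothesis. A uniform prior on the $2\,d!$ instances gives $\epsilon\ge2^{-NR}/(2\,d!)$, also for randomised inputs. ∎

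## Appendix B: Proof of Proposition 3

Let $\mathbf P$ be the projective space of $d\times d$ matrices. We consider positive functions with $g(zM)=|z|^2g(M)$. Strict plurisubharmonicity (strict psh) of $\ln g$ is understood in local coordinates on $\mathbf P$. Every invertible matrix is proportional to some $Ue^{X/2}$, with $U$ unitary and $X$ traceless Hermitian. The letter $c$ denotes positive constants that may change from line to line.

We use a second theorem of Catlin and D'Angelo [13]. *Let $H(M,Y)$ be a bihomogeneous polynomial with $H(M,M^\dagger)>0$ for $M\neq0$. Suppose that $\ln H(M,M^\dagger)$ is strictly psh and that*

$$|H(M,M'^\dagger)|^2<H(M,M^\dagger)\,H(M',M'^\dagger)\tag{7}$$

*for linearly independent $M,M'$. Then some power of $H(M,M^\dagger)$ is the squared norm of a vector of homogeneous polynomials in $M$.*

**Step 1: a continuous function.** Fix $f_1\in(f,f')$. By Lemma 1, for each $U$ there is a positive definite state $\rho$ with $\max_{K\in\mathsf K}|\operatorname{Tr}\rho U^\dagger K|^2<f_1$. The condition is open in $U$ and convex in $\rho$. A partition of unity gives a smooth choice $\rho_U\ge cI$, independent of the phase of $U$.

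Define the norm $\nu(M)=\max_U|\operatorname{Tr}\rho_UU^\dagger M|$. Choosing the polar factor gives $\nu\ge s_-+c(s_+-s_-)$. Von Neumann's trace inequality gives $\nu\le s_+-c(s_+-s_-)$. So $\nu^2$ is admissible. For small $\delta>0$, put

$$u_0=(1-2\delta)\ln\nu^2+\delta\ln E+\delta\ln s_+^2.$$

Then $e^{u_0}$ is admissible, and is at most $f_1^{1-2\delta}<f'$ on $\mathsf K$. The function $u_0-\delta\ln E$ is psh, since logarithms of norms are psh. Jensen's inequality gives

$$u_0(Ue^{X/2})\ge(1-2\delta)\operatorname{Tr}\rho_UX+\delta\,\lambda_{\max}(X).\tag{8}$$

**Step 2: smoothing.** Define

$$u_1(Ue^{X/2})=(1-2\delta)\operatorname{Tr}\rho_UX+A\operatorname{Tr}X^2.$$

The complex Hessian of $\operatorname{Tr}X^2$ is positive definite at $X=0$. Choose $A$ large and then $\eta$ small. On the tube $\|X\|\le\eta$, the function $u_1$ is then strictly psh, and (8) gives $u_1<u_0$ for $X\neq0$.

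Average $u_0$ over small rotations in $\mathrm U(d^2)$, which preserve $E$, and subtract a constant. For any $\gamma>0$, this yields a smooth strictly psh $u_2$ with $u_0-2\gamma<u_2<u_0-\gamma$. For small $\gamma$ we have $u_2<u_1$ at $X=0$, and $u_2>u_1$ at $\|X\|=\eta$.

Let $u$ be a regularised maximum [14] of $u_1$ and $u_2$ inside the tube, and let $u=u_2$ outside it. With a small enough regularisation, $u$ is smooth, strictly psh and at most $u_0$.

The function $e^u$ is admissible. The upper bound follows from $u\le u_0$. Inside the tube, the lower bound follows from $u\ge u_1\ge(1-2\delta)\lambda_{\min}(X)$. Outside, it follows from $u>u_0-2\gamma$ and compactness, for small $\gamma$. The same two estimates on $u$, together with (8), give

$$u(Ue^{X/2})+u(Ue^{-X/2})\ge c\min\{1,\|X\|^2\}.\tag{9}$$

On $\Sigma$, the equation $Z=0$ defines the unitary group transversally, and $e^u=1$ there. Hence $e^u=1+\operatorname{Tr}WZ$ for a smooth, Hermitian, phase-invariant $W$. Replace $W$ by a $C^2$-close polynomial on $\Sigma$, and let $g$ be the homogeneous extension of the resulting function.

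The perturbation is small in $C^2$ and vanishes on unitaries. So $g$ is admissible, $\max_{\mathsf K}g<f'$, and $\ln g$ is strictly psh and satisfies (9).

**Step 3: approximation by a polynomial.** Replace $M^\dagger$ by an independent variable $Y$. Then $g(M,Y)$ is rational of bidegree $(1,1)$, with denominator a power of $E(M,Y)=\operatorname{Tr}YM/d$. For a function $w$ of bidegree $(n,n)$, define on $\mathbf P\times\mathbf P$

$$|w|_n=\frac{|w(M,Y)|}{[g(M)\,g(Y^\dagger)]^{n/2}}.$$

Let $\Delta=\{([M],[M^\dagger])\}$, and let $\varrho$ be the distance from $\Delta$. By Taylor expansion and strict plurisubharmonicity, $-\ln|g|_1$ lies between two positive multiples of $\varrho^2$ near $\Delta$.

Choose a smooth cutoff $0\le\xi\le1$ supported in this neighbourhood. Take it equal to $1$ near $\Delta$ and invariant under $(M,Y)\mapsto(Y^\dagger,M^\dagger)$. Then $|\bar\partial(\xi g^n)|_n=O(e^{-cn})$.

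Hörmander's estimate [14] solves the $\bar\partial$ equation for high powers of a positive line bundle on a compact Kähler manifold, with an $L^2$ bound uniform in $n$. It gives a polynomial $H_0$ of bidegree $(n,n)$ with

$$|H_0-\xi g^n|_n=O(e^{-cn})\tag{10}$$

in $L^2$. The mean-value inequality on balls of radius $1/n$ makes (10) uniform. Apply it to $H_0-g^n$ on balls where $\xi=1$, and to $H_0$ on the others.

**Step 4: exact normalisation.** Let $V=\{(M,Y):YM\text{ is a multiple of }I\}$. By construction, $g=E$ on $V$ wherever $g$ is defined.

At a point of $V$, either $E=0$ or $Y\propto M^{-1}$. In the second case, $M\propto Ue^{X/2}$ implies $Y^\dagger\propto Ue^{-X/2}$. So (9) gives $|E|_1<1$ on $V\setminus\Delta$. On $V$ we have $E^n-\xi g^n=(1-\xi)E^n$. Compactness and (10) now give

$$|E^n-H_0|_n=O(e^{-cn})\quad\text{on }V.$$

We remove this residual by a standard extension argument (compare [15]). The domain $\Omega=\{g(M)<1,\ g(Y^\dagger)<1\}$ is pseudoconvex. By Cartan's Theorem B, every holomorphic function on $V\cap\Omega$ extends to $\Omega$. By the open mapping theorem, for each $\theta<1$ there is a constant $C_\theta$ such that functions bounded by $1$ have extensions bounded by $C_\theta$ on $\theta\Omega$.

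Extend the restriction of $E^n-H_0$ in this way, and take the Taylor component $H_1$ of bidegree $(n,n)$. Since $V$ is invariant under separate scalings of $M$ and $Y$, we have $H_1=E^n-H_0$ on $V$. Moreover $|H_1|_n=O(\theta^{-2n}e^{-cn})$ everywhere.

Take $\theta$ close to $1$. Let $H$ be the Hermitian part of $H_0+H_1$, that is, its average with its complex conjugate evaluated at $(Y^\dagger,M^\dagger)$. Then $H$ satisfies (10), and $H(U,U^\dagger)=1$ for every unitary $U$.

**Step 5: positivity.** In the region $\varrho=O(n^{-1/2})$, the quantity $|g^n|_n$ is bounded below. By (10) and Cauchy's estimates, $\ln(H/g^n)$ and its derivatives up to order two are exponentially small there.

For large $n$, it follows that $H(M,M^\dagger)$ is positive with strictly psh logarithm. For $0<\varrho\le n^{-1/2}$, the logarithm of the ratio of the right side of (7) to the left is at least $(cn-o(1))\varrho^2>0$. For $\varrho\ge n^{-1/2}$ we have $|H|_n\le e^{-c}+o(1)$, whereas $|H|_n=1+o(1)$ on $\Delta$. Thus (7) holds for all linearly independent pairs.

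Finally, $H(M,M^\dagger)^{1/n}$ converges to $g$ in $C^1(\Sigma)$ and agrees with it on unitaries. On $\Sigma$, the distance to the unitary group is $O(s_+^2-s_-^2)$. So for large $n$ this function is admissible and is less than $f'$ on $\mathsf K$. By [13], $H(M,M^\dagger)^l=\|\chi(M)\|^2$ for some $l$. This $\chi$, of degree $nl$, proves the proposition. ∎
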